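\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Recursive minimum mean square estimators for sublinear operators and the normalized $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
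\maketitle

\begin{abstract}
The minimum mean square estimator for a sublinear operator is in general not time consistent. We apply it backwards along a time grid and identify the limit as the mesh tends to zero. The operator is a nondegenerate $G$-expectation with separate uncertainty sets for drift and covariance. We assume that the covariance of largest variance in a given direction is unique, in a weak sense which covers dimension one, strictly convex sets and entrywise bounds. For bounded Lipschitz cylinder functions and piecewise uniform grids, the estimators converge to a monotone, time consistent nonlinear expectation. It is generated by a quasilinear parabolic equation whose diffusion matrix maximizes the variance along the gradient and whose first order term is the odd part of the drift generator. The normalized $p$-Laplace equation arises in this way for every $p\in[2,\infty)$. Under the same uniqueness assumption, we prove a central limit theorem for bounded centered noise whose possible laws are uniformly equivalent and either finitely supported or absolutely continuous.
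\end{abstract}

\section{Introduction}

Under a single probability measure, the conditional expectation minimizes the mean square error and also satisfies the tower rule. Under a sublinear operator $\rho=\sup_{P\in\cP}E_P$ these two properties separate. The conditional $g$-expectations and $G$-expectations of Peng \cite{Peng} keep the tower rule. Ji and Sun \cite{JS} kept the other property and studied the $\cF_t$-measurable minimizer $\rho(\xi|\cF_t)$ of $\rho[(\xi-\eta)^2]$. They showed that it differs from the conditional coherent risk measure and the conditional $g$-expectation, and pointed out that it is in general not time consistent. The estimator was later extended to integrable variables and applied to robust filtering \cite{JKS1,JKS2}.

This leaves a basic question: which time consistent nonlinear expectation, if any, is generated by least squares? On a grid $0=s_0<\dots<s_n=T$, time consistency forces the recursion
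\begin{equation}\label{rec}
\eta_{T}=\xi,\qquad \eta_{s_k}=\rho(\eta_{s_{k+1}}|\cF_{s_k}).
\end{equation}
We determine its limit when $\rho$ is the upper expectation over all It\^o processes with drift in a compact convex set $K$ and covariance in a compact convex set $A$ of positive definite matrices. The limit is governed by the equation
\begin{equation}\label{pde}
\partial_tu=\frac12\tr\big(a(Du)D^2u\big)+\frac{g(Du)-g(-Du)}2,
\end{equation}
where $a(q)$ maximizes $q^\top aq$ over $A$ and $g(q)=\max_{b\in K}b\cdot q$. Convergence is proved for bounded Lipschitz cylinder functions and piecewise uniform grids (Theorems \ref{main} and \ref{cyl}). It requires a weak uniqueness condition (H) on $a(q)$. This condition holds in dimension one, for pure drift uncertainty, for strictly convex $A$ and for entrywise bounds on the covariance. It fails for a matrix interval $\{\lambda I\le a\le\Lambda I\}$, $\lambda<\Lambda$, in dimension at least two, and we do not prove convergence in that case.

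Equation (\ref{pde}) is quite different from the equation which generates $\rho$. For $g(q)=|q|$ and $A=\{I\}$, the case considered in \cite{JS}, the uncertainty cancels and the limit is the classical conditional expectation. For suitable rotation invariant $A$, (\ref{pde}) is the normalized $p$-Laplace equation, although the loss is quadratic throughout. Under (H), the same equation governs sums of bounded centered variables whose possible laws are uniformly equivalent and either finitely supported or absolutely continuous (Theorem \ref{clt}). This is a least squares counterpart of Peng's central limit theorem.

Backward iteration is a familiar way of enforcing time consistency. Its limits were derived for premium principles by Pelsser \cite{Pel} and for $\alpha$-maxmin utility by Beissner, Lin and Riedel \cite{BLR}. For $\alpha=\frac12$ the latter leads to the first order term of (\ref{pde}). There the average of the best and the worst case is part of the definition, while here it comes out of a purely worst case criterion. The normalized $p$-Laplacian is known to arise from tug-of-war games \cite{PS,MPR} and from best constant approximation in $L^p$ \cite{IMW,CIMW}. Those constructions, like the central limit theorems in \cite{Peng,LH}, use monotone operators.

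The main difficulty is that the minimum mean square estimator need not be monotone (Example \ref{nonmon}), so the convergence theorem of Barles and Souganidis \cite{BS} is not available. Basti and Camilli \cite{BC} have recently replaced monotonicity by a local discrete comparison property, which we do not know for our recursion. We use the variational structure instead. By the estimates of Krylov and Safonov, an iterate which is touched from one side by a smooth function is almost affine on the scale of one step. This passage from one-sided to two-sided flatness is in the spirit of Savin \cite{Sav}. Flatness then determines the least favorable measure: its covariance at leading order, and its drift at the next order.

Section 2 formulates the problem. Section 3 proves convergence, and Section 4 proves the central limit theorem. In Section 5 we give properties and examples of the limit, and we show that in our model the estimator of \cite{JS} is itself time consistent only when $\rho$ is linear. The facts on It\^o processes that we quote are stated in the appendix.

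\section{Problem formulation}

\subsection{Preliminary}

Let $\cP$ be a convex, weakly compact set of probability measures on a Polish space $\mathcal X$, and let $\rho=\sup_{P\in\cP}E_P$. For $\xi\in C_b(\mathcal X)$ put $J_\xi(c)=\rho[(\xi-c)^2]$. Part i) of the next lemma is the known saddle point property; compare \cite[Theorem 3.6]{JS}.

\begin{lemma}\label{static}
i) $J_\xi$ has a unique minimizer $m(\xi)\in\R$. There is $\hat P\in\cP$, called least favorable, such that
\[
E_{\hat P}[\xi]=m(\xi),\qquad E_{\hat P}[(\xi-m(\xi))^2]=J_\xi(m(\xi)).
\]
Moreover, $m(\alpha\xi+c)=\alpha m(\xi)+c$ for all $\alpha,c\in\R$.

ii) $|m(\xi)-m(\xi')|^2\le\max\{|J_\xi(c)-J_{\xi'}(c)|:c=m(\xi)\text{ or }c=m(\xi')\}$.

iii) If $\mathcal Z$ is Polish and $f\in C_b(\mathcal Z\times\mathcal X)$, then $z\mapsto m(f(z,\cdot))$ is continuous, and least favorable measures can be chosen Borel in $z$.
\end{lemma}

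\begin{proof}
Let $\hat P$ maximize $\Var_P(\xi)$, and put $c=E_{\hat P}[\xi]$. For $Q\in\cP$, the variance under $(1-s)\hat P+sQ$ equals
\[
(1-s)\Var_{\hat P}(\xi)+sE_Q[(\xi-c)^2]-s^2(E_Q[\xi]-c)^2.
\]
Differentiating at $s=0$ shows that $J_\xi(c)=\Var_{\hat P}(\xi)$. Hence $J_\xi(c')\ge J_\xi(c)+(c'-c)^2$ for all $c'$, which gives i). Adding this inequality to the corresponding one for $\xi'$ gives ii). The continuity in iii) follows from ii) and the tightness of $\cP$. The set of pairs $(z,P)$ with $P$ least favorable is then closed and has nonempty compact sections, so it has a Borel selector.
\end{proof}

Now let $\Omega$ be the space of continuous paths $[0,\infty)\to\R^d$ starting at $0$, with canonical process $B$ and natural filtration $(\cF_t)$. Fix a nonempty compact convex set $K\subset\R^d$ and a nonempty compact convex set $A$ of positive definite symmetric matrices. Let $\cP(K,A)$ be the set of laws under which
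\[
B_t=\int_0^tb_s\,ds+M_t,\qquad\langle M\rangle_t=\int_0^ta_s\,ds,\qquad b_s\in K,\quad a_s\in A,
\]
where $M$ is a continuous martingale and $b,a$ are progressively measurable. Except in Section 4, $\rho$ and $m$ refer to $\cP=\cP(K,A)$. Thus $\rho$ is a $G$-expectation with drift uncertainty, and for $A=\{I\}$ it is the $g$-expectation with $g(q)=\max_{b\in K}b\cdot q$. The properties of $\cP$ that we need are listed in Theorem \ref{A1}. The letter $C$ denotes constants which do not depend on the index of the sequence under consideration.

\subsection{The recursive estimator}

For $\xi\in C_b(\Omega)$ define
\[
\rho(\xi|\cF_t)(\omega)=m\big(\xi(\omega\otimes_t\cdot)\big),
\]
where $\omega\otimes_t\omega'$ follows $\omega$ up to time $t$ and the increments of $\omega'$ afterwards. This is the estimator of \cite{JS}, in the following sense.

\begin{lemma}\label{cond}
The variable $\hat\eta=\rho(\xi|\cF_t)$ minimizes $\rho[(\xi-\eta)^2]$ over all bounded $\cF_t$-measurable $\eta$. It is continuous, and it is the only continuous minimizer.
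\end{lemma}

\begin{proof}
Both $\hat\eta$ and $V(\omega)=\min_cJ_{\xi(\omega\otimes_t\cdot)}(c)$ are continuous. Conditioning on $\cF_t$ gives $\rho[(\xi-\hat\eta)^2]\le\rho(V)$. Choose $P$ with $E_P[V]=\rho(V)$, and continue it after time $t$ by least favorable measures. This gives
\[
\rho[(\xi-\eta)^2]\ge\rho(V)+E_P[(\eta-\hat\eta)^2]
\]
for every $\eta$. Since $P$ has full support, the lemma follows.
\end{proof}

Let $\Lip(\Omega)$ be the space of variables $\xi=\varphi(B_{t_1},\dots,B_{t_N})$ with $0=t_0<t_1<\dots<t_N$ and $\varphi$ bounded and Lipschitz. We call a grid of $[0,t_N]$ \emph{piecewise uniform} if it divides each $[t_{i-1},t_i]$ into equal parts.

\begin{problem}\label{prob}
For $\xi\in\Lip(\Omega)$, find the limit of (\ref{rec}) along piecewise uniform grids whose mesh tends to zero.
\end{problem}

One step of the recursion is the operator $S_hf(x)=m(f(x+B_h))$ on $C_b(\R^d)$. We write $S^\varepsilon_h$ for the same operator built from $\cP^\varepsilon:=\cP(\varepsilon K,A)$. Parabolic scaling gives
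\begin{equation}\label{scale}
(S_hf)(x+Ry)=S^R_{h/R^2}[f(x+R\,\cdot)](y),\qquad R>0.
\end{equation}
By pasting least favorable measures we obtain, for any $f$, $x$ and $k$, a measure $P\in\cP^\varepsilon$ such that
\begin{equation}\label{mart}
\big((S_h^\varepsilon)^{k-j}f\big)(x+B_{jh}),\quad0\le j\le k,\quad\text{is a $P$-martingale.}
\end{equation}

To give a meaning to (\ref{pde}), put
\begin{gather*}
\sigma^2(q)=\max_{a\in A}q^\top aq,\qquad\Sigma(q)=\{a\in A:q^\top aq=\sigma^2(q)\},\qquad g_o(q)=\frac{g(q)-g(-q)}2,\\
F^+(q,X)=\frac12\max_{a\in\Sigma(q)}\tr(aX)+g_o(q),\qquad F^-(q,X)=-F^+(-q,-X).
\end{gather*}
Thus $F^-$ is obtained by replacing the maximum by a minimum, and $\Sigma(0)=A$. The graph of $\Sigma$ is closed, so $F^+$ is upper and $F^-$ is lower semicontinuous.

\begin{definition}
A bounded upper semicontinuous function $u$ is a subsolution of (\ref{pde}) if $\partial_t\chi\le F^+(D\chi,D^2\chi)$ at every local maximum of $u-\chi$ with $t>0$ and $\chi$ smooth. A function $v$ is a supersolution if $-v$ is a subsolution. A solution is a function which is both.
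\end{definition}

Our condition on $A$ is the following.

\medskip
\noindent\textbf{(H)} \emph{If $q\in\R^d$, $a,a'\in\Sigma(q)$ and $q_iq_j\ne0$, then $a_{ij}=a'_{ij}$.}

\begin{remark}
Condition (H) holds if $\Sigma(q)$ is a single matrix for each $q\ne0$. This is the case if $d=1$, if $A$ is a single matrix, or if $A$ is a strictly convex body. It also holds if $A=\{a:\underline a_{ij}\le a_{ij}\le\overline a_{ij}\}$, since then the sign of $q_iq_j$ determines $a_{ij}$.
\end{remark}

\section{Convergence results}

Condition (H) is used only for the uniqueness of solutions of (\ref{pde}). It is not assumed in the first two subsections.

\subsection{Flatness at a contact point}

We first show that one step of the recursion regularizes on its own length scale.

\begin{lemma}\label{smooth}
Let $\varepsilon,\tau\in(0,1]$, and let $f\in C_b(\R^d)$ satisfy $|f(y)|\le L(1+|y|^2)$. Then, with $C$ depending only on $K$ and $A$,
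\[
|S^\varepsilon_\tau f(x)-S^\varepsilon_\tau f(y)|\le CL(1+|x|^2+|y|^2)\Big(\frac{|x-y|}{\sqrt\tau}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $w=L(1+|x|^2+|y|^2)$, and let $c$ be either of the two values on the left. By Lemma \ref{static} i), $|c|\le Cw$, so we may assume $|x-y|\le\sqrt\tau$.

Given $P\in\cP^\varepsilon$, let $dQ/dP$ be the stochastic exponential of $\int_0^\cdot\tau^{-1}a_s^{-1}(y-x)\cdot dM_s$ at time $\tau$. Then $\|dQ/dP-1\|_{L^2(P)}\le C|x-y|/\sqrt\tau$. By Girsanov's theorem, the $Q$-law of $B'_t=B_t-(y-x)(t\wedge\tau)/\tau$ belongs to $\cP^\varepsilon$. Since $y+B'_\tau=x+B_\tau$, the Cauchy--Schwarz inequality gives
\[
E_P[(f(x+B_\tau)-c)^2]\le E_Q[(f(y+B'_\tau)-c)^2]+Cw^2\frac{|x-y|}{\sqrt\tau}.
\]
Take the supremum over $P$, exchange $x$ and $y$, and apply Lemma \ref{static} ii).
\end{proof}

The next lemma is an approximate strong maximum principle. It is important that the step $\tau_n$ may or may not tend to zero.

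\begin{lemma}\label{smp}
Let $\tau_n,\varepsilon_n,\delta_n\in(0,1]$ with $\varepsilon_n,\delta_n\to0$, and let $(q_n)$ be bounded. Suppose that $U^n_j\in C_b(\R^d)$, $0\le j\tau_n\le5$, satisfy $U^n_j=S^{\varepsilon_n}_{\tau_n}U^n_{j+1}$ for consecutive indices, $U^n_0(0)=0$, and
\[
-L(1+|y|^2)\le U^n_j(y)\le q_n\cdot y+\delta_n(1+|y|^2)
\]
for a fixed $L$. Then $\sup\{|U^n_j(y)-q_n\cdot y|:j\tau_n\le1,\ |y|\le1\}\to0$.
\end{lemma}

\begin{proof}
We omit the index $n$. Set
\[
W_j(y)=q\cdot y+\delta(1+|y|^2)-U_j(y),\qquad\text{so that}\quad0\le W_j(y)\le C(1+|y|^2).
\]
Let $(i,x)$ be any sequence with $i\tau\le1$ and $|x|\le1$. It is enough to show that $W_i(x)\to0$.

Put $Y_t=x+B_{t-i\tau}$. By (\ref{mart}) there are $P,P^0\in\cP^\varepsilon$ under which $U_j(Y_{j\tau})$ and $U_j(B_{j\tau})$, respectively, are martingales. The drifts are $O(\varepsilon)$. Hence, uniformly in $j\ge i$,
\begin{equation}\label{means}
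E_P[W_j(Y_{j\tau})]=W_i(x)+o(1),\qquad E_{P^0}[W_j(B_{j\tau})]=o(1).
\end{equation}

Let $\mathcal J=\{j:3\le j\tau\le4\}$, and for $\theta\in(0,1)$ let $I_j=((j-\theta)\tau,j\tau]$. The intervals $I_j$, $j\in\mathcal J$, are disjoint, lie in $[2,4]$, and have total length at least $\theta/2$. By Chebyshev's inequality there is $C_1$, depending only on $K$ and $A$, such that
\begin{equation}\label{cheb}
P^0\big(|B_{j\tau}-B_t|\le C_1\sqrt{\theta\tau}\ \big|\ \cF_t\big)\ge\tfrac12,\qquad t\in I_j.
\end{equation}
For $j\in\mathcal J$, the function $W_j$ has the modulus of continuity in Lemma \ref{smooth}, with a constant independent of $n$. Fix $\gamma>0$ and $\ell\ge1$. We can therefore fix $\theta$, independently of $n$, so small that for $j\in\mathcal J$ and $t\in I_j$,
\begin{gather}
|W_j(y)-W_j(y')|\le\gamma/2\quad\text{if }|y|\le\ell\text{ and }|y-y'|\le C_1\sqrt{\theta\tau},\label{mod1}\\
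E_P|W_j(Y_{j\tau})-W_j(Y_t)|\le C\theta^{1/4}\le\gamma.\label{mod2}
\end{gather}
Define
\[
\Gamma=\bigcup_{j\in\mathcal J}I_j\times\{y:|y|\le\ell,\ W_j(y)>\gamma\}.
\]
By (\ref{cheb}), (\ref{mod1}) and (\ref{means}), uniformly in $j\in\mathcal J$ and $t\in I_j$,
\[
P^0((t,B_t)\in\Gamma)\le\frac4\gamma E_{P^0}[W_j(B_{j\tau})]\to0.
\]
The lower bound in Theorem \ref{A2} shows that the Lebesgue measure of $\Gamma$ tends to zero. The upper bound, applied to a translate of $\Gamma$, then gives $\int_2^4P((t,Y_t)\in\Gamma)\,dt\to0$. Since $\theta$ is fixed, we can choose $j\in\mathcal J$ and $t\in I_j$ with $P((t,Y_t)\in\Gamma)\to0$. For this choice, (\ref{means}) and (\ref{mod2}) yield
\[
W_i(x)\le E_P[W_j(Y_t)]+\gamma+o(1)\le2\gamma+CE_P\big[(1+|Y_t|^2)\mathbf 1_{\{|Y_t|>\ell\}}\big]+o(1).
\]
Thus $\limsup W_i(x)\le2\gamma+C/\ell$, where $\gamma$ and $\ell$ are arbitrary.
\end{proof}

The following proposition takes the place of monotonicity. We prove it by rescaling at the scale where the iterate is least flat.

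\begin{proposition}\label{flat}
Let $h_n\to0$ and $u^n_k=S^k_{h_n}\varphi_n$, where the $\varphi_n\in C_b(\R^d)$ are uniformly bounded. Let $\chi$ be smooth on $[0,\infty)\times\R^d$ and bounded together with its derivatives. Suppose that $(k,x)\mapsto u^n_k(x)-\chi(kh_n,x)$ has a global maximum at $(k_n,x_n)$, and that $\inf_nk_nh_n>0$. Put $q_n=D\chi(k_nh_n,x_n)$ and
\begin{equation}\label{fn}
f_n(y)=h_n^{-1/2}\big(u^n_{k_n-1}(x_n+\sqrt{h_n}\,y)-u^n_{k_n}(x_n)\big).
\end{equation}
Then $\sup_y|f_n(y)-q_n\cdot y|/(1+|y|^2)\to0$.
\end{proposition}

\begin{proof}
We omit the index $n$. For $0\le j\le k$ put
\begin{equation}\label{vj}
v_j(z)=\chi((k-j)h,x+z)-\chi(kh,x)-u_{k-j}(x+z)+u_k(x).
\end{equation}
Then $0\le v_j\le C$ and $v_0(0)=0$. Let
\[
r(j,z)=\max\{\sqrt h,\sqrt{jh},|z|\},\qquad\Theta=\sup_{j,z}\frac{\sqrt h\,v_j(z)}{r(j,z)^2}<\infty.
\]
Taylor's formula gives $|f(y)-q\cdot y|\le(\Theta+C\sqrt h)(1+|y|^2)$. It therefore suffices to prove that $\Theta\to0$.

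Suppose that $\Theta\ge c>0$ along a subsequence. Choose $(j_*,z_*)$ at which the quotient is at least $\Theta/2$, and set
\[
R=r(j_*,z_*),\qquad\tau=h/R^2\le1,\qquad\mu=\Theta R^2/\sqrt h.
\]
Since $\mu\le2v_{j_*}(z_*)\le C$, we have $R\to0$. Also $R/\mu\le1/c$ and $R^2/\mu\le\sqrt h/c$. For large $n$ we have $5R^2\le kh$, so we may define
\[
U_j(y)=\mu^{-1}\big(u_{k-j}(x+Ry)-u_k(x)\big),\qquad0\le j\tau\le5.
\]
Then $U_0(0)=0$, and $U_j=S^R_\tau U_{j+1}$ by (\ref{scale}). Taylor's formula gives
\[
U_j(y)=\frac R\mu\,q\cdot y+e_j(y)-\frac{v_j(Ry)}\mu,\qquad|e_j(y)|\le C\sqrt h\,(1+|y|^2),
\]
and the definition of $\Theta$ gives $0\le v_j(Ry)/\mu\le\max\{5,|y|^2\}$. Hence Lemma \ref{smp} applies, with slope $Rq/\mu$. Since $j_*\tau\le1$ and $|z_*|\le R$, it yields $v_{j_*}(z_*)/\mu\to0$. This contradicts $v_{j_*}(z_*)\ge\mu/2$.
\end{proof}

\subsection{The least favorable measure}

For an almost linear function with slope $q$, the least favorable measure makes the variance of $q\cdot B$ maximal. Its drift pushes $q\cdot B$ away from zero, and so pushes in each direction half of the time on average. This is the source of the odd part of $g$.

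\begin{lemma}\label{select}
Let $\varepsilon_n\to0$ be positive, $q\in\R^d$, and let $f_n\in C_b(\R^d)$ satisfy $\sup_y|f_n(y)-q\cdot y|/(1+|y|^2)\to0$. Let $P_n$ maximize $E_P[f_n(B_1)^2]$ over $\cP^{\varepsilon_n}$, and denote its drift and covariance by $\varepsilon_nb_s$ and $a_s$. Then every limit point of $E_{P_n}\int_0^1a_s\,ds$ belongs to $\Sigma(q)$, and
\[
E_{P_n}\int_0^1q\cdot b_s\,ds\to g_o(q).
\]
\end{lemma}

\begin{proof}
The matrices $E_{P_n}\int_0^1a_s\,ds$ lie in $A$, so the case $q=0$ is clear. Let $q\neq0$, and write $E=E_{P_n}$ and $\sigma=\sigma(q)>0$. Uniformly in $P\in\cP^{\varepsilon_n}$,
\[
E_P[f_n(B_1)^2]=E_P\int_0^1q^\top a_sq\,ds+o(1).
\]
Comparing $P_n$ with a measure whose covariance is a constant element of $\Sigma(q)$, we get
\begin{equation}\label{lead}
E\int_0^1(\sigma^2-q^\top a_sq)\,ds\to0.
\end{equation}
This proves the first assertion.

Let $N=q\cdot M$. The integrand in (\ref{lead}) is nonnegative and bounded, so $E|\langle N\rangle_1-\sigma^2|^2\to0$. Writing $N=\int(q^\top aq)^{1/2}dW$ with a Brownian motion $W$, we also get $E|N_s-\sigma W_s|^2\to0$. Hence $N_s$ converges in law to $\mathcal N(0,\sigma^2s)$ for $s\le1$.

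Choose $b^\pm\in K$ with $q\cdot b^+=g(q)$ and $q\cdot b^-=-g(-q)$. Put $b'_s=b^+$ if $N_s>0$ and $b'_s=b^-$ otherwise. Let $L=\int a_s^{-1}(b'_s-b_s)\cdot dM_s$, and let $Z$ be the stochastic exponential of $\varepsilon_nL$ at time $1$. The measure $Z\,dP_n$ has drift $\varepsilon_nb'$ on $[0,1]$ and belongs to $\cP^{\varepsilon_n}$. In $L^2(P_n)$ we have $Z=1+\varepsilon_nL_1+O(\varepsilon_n^2)$ and $f_n(B_1)^2=N_1^2+o(1)$. The optimality of $P_n$ therefore gives
\[
0\ge\varepsilon_n^{-1}E[(Z-1)f_n(B_1)^2]=E[L_1N_1^2]+o(1).
\]
Now $N_1^2=2\int_0^1N\,dN+\langle N\rangle_1$, and $E[L_1\langle N\rangle_1]=E[L_1(\langle N\rangle_1-\sigma^2)]\to0$. Since $d\langle L,N\rangle_s=q\cdot(b'_s-b_s)\,ds$, it follows that
\[
E\int_0^1|N_s|\,|q\cdot(b'_s-b_s)|\,ds=E\int_0^1N_s\,q\cdot(b'_s-b_s)\,ds\le o(1).
\]
Consequently, for every $r>0$,
\[
\limsup_nE\int_0^1|q\cdot(b'_s-b_s)|\,ds\le C\lim_n\int_0^1P_n(|N_s|\le r)\,ds,
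\]
and the right side tends to zero with $r$. Finally $P_n(N_s>0)\to\frac12$ for $0<s\le1$, so $E\int_0^1q\cdot b'_s\,ds\to g_o(q)$.
\end{proof}

\subsection{Uniqueness}

Under (H), $F^+$ and $F^-$ may differ on the coordinate hyperplanes. We use a penalty whose Hessian degenerates in the corresponding directions, an idea found in \cite{OS,MS}. The proof allows singular matrices in $A$.

\begin{lemma}\label{comp}
Assume (H). Let $u$ be a subsolution and $v$ a supersolution on $[0,T)\times\R^d$, with $T<\infty$. If $u(0,\cdot)\le\varphi\le v(0,\cdot)$ for a bounded uniformly continuous $\varphi$, then $u\le v$.
\end{lemma}

\begin{proof}
Otherwise $u-v-\gamma/(T-t)$ is positive somewhere, for some $\gamma>0$. Put $\psi(z)=\varepsilon^{-1}\sum_iz_i^4$, and fix $\varepsilon$ so small that $\varphi(x)-\varphi(y)-\psi(x-y)<\gamma/T$ for all $x,y$. For small $\beta>0$, the function
\[
u(t,x)-v(t,y)-\psi(x-y)-\beta|x|^2-\frac\gamma{T-t}
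\]
attains a positive maximum, necessarily with $t>0$. At this point $z=x-y$ and $\beta|x|^2$ are bounded as $\beta\to0$. Put $q=D\psi(z)$ and $H=D^2\psi(z)$. The parabolic theorem on sums \cite[Theorem 8.3]{CIL} gives symmetric matrices $X,Y$, bounded as $\beta\to0$, such that
\begin{equation}\label{sums}
\zeta^\top X\zeta-\zeta'^\top Y\zeta'\le(\zeta-\zeta')^\top(H+2H^2)(\zeta-\zeta')\quad\text{for all }\zeta,\zeta',
\end{equation}
and $\gamma/T^2\le F^+(q+2\beta x,X+2\beta I)-F^-(q,Y)$. Let $\beta\to0$ along a subsequence on which $z,X,Y$ converge, and keep the same notation for the limits. Then (\ref{sums}) persists, and by semicontinuity there are $a,a'\in\Sigma(q)$ with
\[
2\gamma/T^2\le\tr(aX)-\tr(a'Y).
\]
Let $\mathcal I=\{i:z_i\ne0\}=\{i:q_i\ne0\}$. By (H), $a$ and $a'$ have the same $\mathcal I\times\mathcal I$ block. Hence there are centered Gaussian vectors $\zeta,\zeta'$ with covariances $a,a'$ and with $\zeta_i=\zeta'_i$ for $i\in\mathcal I$. The matrix $H$ is diagonal and $H_{ii}=0$ for $i\notin\mathcal I$. Taking expectations in (\ref{sums}) gives $\tr(aX)\le\tr(a'Y)$, a contradiction.
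\end{proof}

\subsection{Convergence}

\begin{theorem}\label{main}
Let $\varphi$ be bounded and uniformly continuous. Let $\varphi_n\in C_b(\R^d)$ be uniformly bounded and converge to $\varphi$ locally uniformly, and let $h_n\to0$.

i) The upper and lower limits $\overline u(t,x)$ and $\underline u(t,x)$ of $S^k_{h_n}\varphi_n(y)$, as $n\to\infty$, $kh_n\to t$ and $y\to x$, are a subsolution and a supersolution of (\ref{pde}). Both equal $\varphi$ at $t=0$.

ii) If (H) holds, then (\ref{pde}) has a unique solution $u$ with $u(0,\cdot)=\varphi$, and
\[
S_{h_n}^{\lfloor t/h_n\rfloor}\varphi_n(x)\to u(t,x)\quad\text{locally uniformly on }[0,\infty)\times\R^d.
\]
\end{theorem}

\begin{proof}
Put $u^n_k=S^k_{h_n}\varphi_n$. By (\ref{mart}), $u^n_k(y)=E_P[\varphi_n(y+B_{kh_n})]$ for some $P\in\cP$. This gives the initial values, and also $|u^n_k|\le C_0:=\sup_n\|\varphi_n\|_\infty$.

Let $\overline u-\chi$ have a local maximum at $(t_0,x_0)$, with $t_0>0$. As usual we may assume that the maximum is zero, strict and global, and that $\chi=C_0+1$ outside a compact set. Along a subsequence, $u^n_k(x)-\chi(kh_n,x)$ then has global maximum points with $(k_nh_n,x_n)\to(t_0,x_0)$. Put $q=D\chi(t_0,x_0)$ and define $f_n$ by (\ref{fn}).

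By (\ref{scale}), $S_1^{\sqrt{h_n}}f_n(0)=0$. Lemma \ref{static} gives a measure $P_n\in\cP^{\sqrt{h_n}}$ which maximizes $E_P[f_n(B_1)^2]$ and satisfies $E_{P_n}[f_n(B_1)]=0$. Since $(k_n,x_n)$ is a maximum point, the last identity implies
\[
\chi(k_nh_n,x_n)\le E_{P_n}\big[\chi((k_n-1)h_n,x_n+\sqrt{h_n}B_1)\big].
\]
Expanding and dividing by $h_n$, we obtain, in the notation of Lemma \ref{select},
\begin{equation}\label{taylor}
\partial_t\chi(t_0,x_0)\le E_{P_n}\int_0^1\Big(q\cdot b_s+\frac12\tr\big(a_sD^2\chi(t_0,x_0)\big)\Big)ds+o(1).
\end{equation}
By Proposition \ref{flat}, Lemma \ref{select} applies. Hence the upper limit of the right side is at most $F^+(q,D^2\chi(t_0,x_0))$, and $\overline u$ is a subsolution. Since $S_h(-f)=-S_hf$, the same is true of $-\underline u$. This proves i).

Under (H), Lemma \ref{comp} gives uniqueness and $\overline u\le\underline u$. Thus $\overline u=\underline u$ is a solution, and the convergence is locally uniform.
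\end{proof}

Assume (H), and write $T_t\varphi=u(t,\cdot)$. By Lemma \ref{comp}, $(T_t)$ is an order preserving semigroup which commutes with translations and satisfies
\begin{equation}\label{affine}
T_t(\alpha\varphi+c)=\alpha T_t\varphi+c,\qquad\alpha,c\in\R.
\end{equation}
In particular it is a contraction in the supremum norm and preserves Lipschitz bounds.

Let $\xi=\varphi(B_{t_1},\dots,B_{t_N})\in\Lip(\Omega)$. Following Peng's construction of the $G$-expectation, put $\varphi_N=\varphi$ and, for $z=(z_1,\dots,z_{i-1})$ and $z_0=0$,
\[
u_i(t,z,\cdot)=T_{t_i-t}[\varphi_i(z,\cdot)],\qquad\varphi_{i-1}(z)=u_i(t_{i-1},z,z_{i-1}).
\]
Define
\[
\cM_t[\xi]=u_i(t,B_{t_1},\dots,B_{t_{i-1}},B_t),\qquad t_{i-1}\le t\le t_i,
\]
and $\cM_t[\xi]=\xi$ for $t\ge t_N$. By the semigroup property, inserting extra dates does not change this definition. So $\cM_t$ is a well defined map of $\Lip(\Omega)$ into itself. It solves Problem \ref{prob}.

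\begin{theorem}\label{cyl}
Assume (H), and let $\xi\in\Lip(\Omega)$. Let $\eta^n$ be given by (\ref{rec}) on piecewise uniform grids $\pi_n$ whose mesh tends to zero. Then
\[
\lim_{n\to\infty}\rho\Big[\max_{t\in\pi_n}\big|\eta^n_t-\cM_t[\xi]\big|^2\Big]=0.
\]
\end{theorem}

\begin{proof}
Suppose that $\eta^n_{t_i}=\varphi^n_i(B_{t_1},\dots,B_{t_i})$, where the $\varphi^n_i$ are continuous, are bounded by $\|\varphi\|_\infty$, and converge to $\varphi_i$ locally uniformly. This holds for $i=N$. If $h_n$ is the step of $\pi_n$ in $[t_{i-1},t_i]$, then in this interval
\[
\eta^n_{t_i-kh_n}=S^k_{h_n}[\varphi^n_i(z,\cdot)](B_{t_i-kh_n}),\qquad z=(B_{t_1},\dots,B_{t_{i-1}}).
\]
The functions on the right are jointly continuous by Lemma \ref{static} iii). Theorem \ref{main} applies to $\varphi^n_i(z_n,\cdot)$ for every convergent sequence $(z_n)$. Hence these functions converge to $u_i$ locally uniformly in all variables, and the hypothesis holds for $i-1$.

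The maximum in the statement therefore tends to zero uniformly on $\{\sup_{t\le t_N}|B_t|\le R\}$ for every $R$. It is bounded, and $\sup_{P}P(\sup_{t\le t_N}|B_t|>R)\le C/R^2$.
\end{proof}

\section{A central limit theorem}

The limit is not tied to Brownian increments. Let $Q_0$ be a compactly supported probability measure on $\R^d$. Let $\cQ$ be a nonempty, convex, weakly closed set of centered probability measures such that, for some $\kappa\ge1$,
\begin{equation}\label{equiv}
\kappa^{-1}Q_0\le Q\le\kappa Q_0\quad\text{for all }Q\in\cQ.
\end{equation}
In this section $m$ refers to $\cQ$, $X$ is the identity on $\R^d$, $K=\{0\}$, and $A$ is the set of covariance matrices $a_Q$ of the measures $Q\in\cQ$.

Let $\rho_n$ be the upper expectation over all laws of $(X_1,\dots,X_n)$ under which the conditional law of each $X_k$ given its predecessors lies in $\cQ$. Thus the $X_k$ are independent and identically distributed in Peng's sense. By (\ref{equiv}), $\rho_n$ is continuous from above and proper in the sense of \cite{JS}, so its minimum mean square estimators exist and are almost surely unique. Even in this setting they need not be monotone.

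\begin{example}\label{nonmon}
Let $\cQ$ consist of the symmetric laws on $\{-2,-1,1,2\}$ which give mass $\theta\in[\frac14,\frac34]$ to $\{-2,2\}$. Let $f$ and $f'$ take the values $(0,-2,2,4)$ and $(1,-2,2,4)$ at these points. Their variances are $4+4\theta-4\theta^2$ and $4+\frac92\theta-\frac{25}4\theta^2$, which are maximal at $\theta=\frac12$ and $\theta=\frac9{25}$. Hence $f\le f'$, but $m(f)=1>\frac9{10}=m(f')$.
\end{example}

\begin{theorem}\label{clt}
In the setting above, suppose that $Q_0$ is finitely supported or absolutely continuous, and that $A$ satisfies (H). For bounded uniformly continuous $\varphi$, put
\[
\eta^n_n=\varphi\Big(\frac{X_1+\dots+X_n}{\sqrt n}\Big),\qquad\eta^n_k=\rho_n(\eta^n_{k+1}|X_1,\dots,X_k).
\]
Then $\eta^n_0\to u(1,0)$, where $u$ is the unique solution of $\partial_tu=\frac12\tr(a(Du)D^2u)$ with $u(0,\cdot)=\varphi$. In particular, the limit depends on $\cQ$ only through $A$.
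\end{theorem}

\begin{proof}
Put $h=1/n$, $u_0=\varphi$ and $u_k(x)=m(u_{k-1}(x+\sqrt hX))$. The proof of Lemma \ref{cond} shows that $\eta^n_0=u_n(0)$, and the analogue of (\ref{mart}) gives the uniform bound and the initial values. We follow the proof of Theorem \ref{main}. Only the inequality at a contact point needs a new argument.

Let $\chi$, $q$ and $(k,x)=(k_n,x_n)$ be as there, and define $v_j$ by (\ref{vj}). For $j=0,1$ and any $z$, a least favorable $Q\in\cQ$ satisfies $|v_j(z)-E_Q[v_{j+1}(z+\sqrt hX)]|\le Ch$, because $Q$ is centered. Write $E_0=E_{Q_0}$. Since $v_{j+1}\ge0$, (\ref{equiv}) gives
\[
\kappa^{-1}E_0[v_{j+1}(z+\sqrt hX)]-Ch\le v_j(z)\le\kappa E_0[v_{j+1}(z+\sqrt hX)]+Ch.
\]
Put $w_n(y)=E_0[v_2(\sqrt h(y+X))]$. Using $v_0(0)=0$ and the left inequality twice, we get
\[
E_0[v_1(\sqrt hX)]\le Ch,\qquad E_0[w_n(X)]\le Ch.
\]
The functions $w_n$ are nonnegative, uniformly bounded and equicontinuous on the support of $Q_0$. Equicontinuity is trivial if the support is finite, and otherwise it follows from the continuity of translations in $L^1(\R^d)$. Hence $w_n\to0$ uniformly on the support. By the right inequality, the same holds for $y\mapsto v_1(\sqrt hy)$. Therefore $E_0[v_1(\sqrt hX)^2]=o(h)$.

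It follows that the functions (\ref{fn}) converge to $q\cdot y$ in $L^2(Q_0)$. Thus $E_Q[f_n^2]=q^\top a_Qq+o(1)$ uniformly in $Q\in\cQ$. A least favorable measure $Q_n$ for $f_n$ maximizes this expression, so every limit point of $a_{Q_n}$ lies in $\Sigma(q)$. In place of (\ref{taylor}) we have
\[
\partial_t\chi(t_0,x_0)\le\tfrac12\tr\big(a_{Q_n}D^2\chi(t_0,x_0)\big)+o(1),
\]
which gives the subsolution inequality. We conclude by symmetry and Lemma \ref{comp}.
\end{proof}

\section{Properties of the limit}

We return to $\cP(K,A)$. The limit keeps the homogeneity and translation properties found in \cite[Proposition 5.1]{JS}. In addition it is monotone and time consistent.

\begin{proposition}
Assume (H), and let $\xi,\xi'\in\Lip(\Omega)$.

i) If $\xi\le\xi'$, then $\cM_t[\xi]\le\cM_t[\xi']$.

ii) $\cM_t[\alpha\xi+\eta]=\alpha\cM_t[\xi]+\eta$ for $\alpha\in\R$ and $\cF_t$-measurable $\eta\in\Lip(\Omega)$.

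iii) $\cM_s[\cM_t[\xi]]=\cM_s[\xi]$ for $s\le t$.

iv) $-\rho(-\xi)\le\cM_0[\xi]\le\rho(\xi)$.
\end{proposition}

\begin{proof}
Use a common set of dates which contains $s$ and $t$. Then i)--iii) follow from the definition, the monotonicity of the semigroup and (\ref{affine}). By pasting, each $\eta^n_0$ equals $E_P[\xi]$ for some $P\in\cP$. This gives iv).
\end{proof}

\begin{theorem}\label{linear}
Assume (H). Then $\cM$ is linear if and only if $K$ is symmetric about some point $\bar b$ and $A$ has a greatest element $\bar a$ in the matrix order. In that case $\cM_t$ is the conditional expectation for Brownian motion with drift $\bar b$ and covariance $\bar a$.
\end{theorem}

\begin{proof}
If the two conditions hold, then $g_o(q)=\bar b\cdot q$ and $\bar a\in\Sigma(q)$ for all $q$. The solution of the linear equation with coefficients $\bar a,\bar b$ is therefore the solution of (\ref{pde}).

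For the converse, let $\mathcal O$ be the set of vectors with no zero coordinate. By (H), $\Sigma(q)=\{a(q)\}$ for $q\in\mathcal O$. If $\varphi\in C_b^\infty$ and $q=D\varphi(0)\in\mathcal O$, then
\begin{equation}\label{gen}
\lim_{t\downarrow0}\frac{T_t\varphi(0)-\varphi(0)}t=c:=\frac12\tr\big(a(q)D^2\varphi(0)\big)+g_o(q).
\end{equation}
Indeed, fix $\gamma>0$ and consider $\varphi(x)+tc\pm t\big(\gamma+L|x|^2/(1+|x|^2)\big)$. For large $L$ these are a supersolution and a subsolution on a short time interval. Near $x=0$ this follows from the semicontinuity of $F^\pm$, and elsewhere from the choice of $L$. Lemma \ref{comp} now gives (\ref{gen}).

If $\cM$ is linear, then $c$ is additive in $\varphi$. So whenever $q,q',q+q'\in\mathcal O$, we have $a(q)=a(q+q')=a(q')$ and $g_o(q+q')=g_o(q)+g_o(q')$. Since $a(sq')=a(q')$ for $s\neq0$, the map $a(\cdot)$ is a constant $\bar a$ on $\mathcal O$. By density, $\bar a$ is the greatest element of $A$. By continuity, $g_o(q)=\bar b\cdot q$ for some $\bar b$, which means that the support function of $K-\bar b$ is even.
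\end{proof}

\begin{example}\label{one}
If $d=1$, Theorem \ref{linear} always applies. Recursive least squares selects the midpoint of the drift interval and the largest volatility.
\end{example}

\begin{example}
Let $A=\{I\}$, so that $\rho$ is the $g$-expectation. By the nonlinear Feynman--Kac formula \cite{PP}, $Y_t=\cM_t[\xi]$ solves, under the Wiener measure,
\[
Y_t=\xi+\int_t^T\frac{g(Z_s)-g(-Z_s)}2\,ds-\int_t^TZ_s\cdot dB_s.
\]
Thus the limit is a conditional $g$-expectation, but with generator $g_o$. For $g(z)=|z|$, as in \cite[Example 5.3]{JS}, it is the classical conditional expectation. If $K$ is a nondegenerate triangle, it is nonlinear.
\end{example}

\begin{example}
Let $K=\{0\}$, $2\le p<\infty$ and $A=\{a\ge I:\tr a\le d+p-2\}$. For $q\ne0$ the unique maximizer is $a(q)=I+(p-2)qq^\top/|q|^2$. Hence (\ref{pde}) is the normalized $p$-Laplace equation
\[
\partial_tu=\frac12\Big(\Delta u+(p-2)\frac{Du^\top D^2u\,Du}{|Du|^2}\Big).
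\]

An equation of this type also arises in Theorem \ref{clt}. Let $d\ge2$, let $Q_0$ be uniform on the unit ball, and let $\cQ$ consist of all symmetric laws between $\frac12Q_0$ and $\frac32Q_0$. The unique law of largest variance in direction $q$ has density $\frac32$ where $|q\cdot y|$ exceeds its median, and $\frac12$ elsewhere. By symmetry and uniqueness, $a(q)=\alpha I+\beta qq^\top/|q|^2$ with $\alpha,\beta>0$. Up to a change of time scale, this gives the equation with $p=2+\beta/\alpha$.
\end{example}

\begin{example}
Let $d=2$ and $K=\{0\}$. Suppose that both variances equal one and the correlation lies in $[-r,r]$, where $0<r<1$. Then (H) holds, and (\ref{pde}) reads
\[
\partial_tu=\tfrac12\Delta u+r\operatorname{sgn}(\partial_1u\,\partial_2u)\,\partial_{12}u.
\]
\end{example}

Finally, we show that the recursion cannot be dispensed with in any nonlinear case. Condition (H) is not needed here.

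\begin{theorem}
The identity $\rho(\rho(\xi|\cF_t)|\cF_s)=\rho(\xi|\cF_s)$ holds for all $\xi\in C_b(\Omega)$ and $s\le t$ if and only if $K$ and $A$ are singletons.
\end{theorem}

\begin{proof}
For singletons this is the classical tower rule. Conversely, the identity implies $S_1=S^n_{1/n}$ for all $n$. Fix $q\ne0$, and let $\varphi(x)=f(q\cdot x)$ with $f$ bounded and Lipschitz. All iterates are then functions of $q\cdot x$. By Theorem \ref{main} i), the profiles of $\overline u$ and $\underline u$ are a subsolution and a supersolution of the one-dimensional equation for the intervals $q\cdot K$ and $q^\top Aq$. Lemma \ref{comp} and Example \ref{one} give
\[
m(f(q\cdot B_1))=\int f\,d\nu_0,\qquad\nu_0=\mathcal N(g_o(q),\sigma^2(q)).
\]
Take $b\in K$ and $a\in A$, and put $\nu=\mathcal N(q\cdot b,q^\top aq)$. If $0\le f\le1$ and $c=\int f\,d\nu_0$, then Lemma \ref{static} i) yields
\[
\int(f-c)^2d\nu\le\Var_{\hat P}\big(f(q\cdot B_1)\big)\le c(1-c).
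\]
By dominated convergence the inequality between the outer terms extends to $f=\mathbf 1_I$, for any interval $I$. It then reads $(1-2c)(\nu(I)-c)\le0$. Hence $\nu(I)\le\nu_0(I)$ whenever $\nu_0(I)<\frac12$, and by subdivision for all intervals. So $\nu=\nu_0$. Thus $q\cdot b$ and $q^\top aq$ do not depend on $b$ and $a$, for every $q$.
\end{proof}

\appendix

\section{Some basic results}

The following facts can be found in \cite{LN} (convexity and compactness), \cite{NN} (conditioning and pasting) and \cite{SV} (support).

\begin{theorem}\label{A1}
The set $\cP=\cP(K,A)$ is convex and weakly compact, and each of its elements has full support in $\Omega$. If $P\in\cP$ and $t\ge0$, then the conditional law of $B_{t+\cdot}-B_t$ given $\cF_t$ belongs to $\cP$ almost surely. Conversely, if $P$ is continued after time $t$ by an $\cF_t$-measurable kernel with values in $\cP$, the resulting law belongs to $\cP$.
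\end{theorem}

In the next theorem $|\Gamma|$ is the Lebesgue measure. The upper bound is Krylov's estimate \cite[Chapter 2]{Kr1}. The lower bound is the occupation time form of the estimate of Krylov and Safonov \cite{KS}; see the section ``Estimating time spent in space-time sets of small measure'' of \cite{Kr2}. Girsanov's theorem and a rescaling of time and space reduce it to the case of zero drift and a unit cylinder.

\begin{theorem}\label{A2}
For each $\ell\ge1$ there are $C,\gamma>0$, depending only on $K$, $A$ and $\ell$, such that the following hold for all $\varepsilon\in[0,1]$, $P\in\cP^\varepsilon$ and Borel sets $\Gamma$:
\begin{align*}
E_P\int_0^4\mathbf 1_\Gamma(t,B_t)\,dt&\le C|\Gamma|^{1/(d+1)}&&\text{if }\Gamma\subset[0,4]\times\R^d,\\
E_P\int_0^4\mathbf 1_\Gamma(t,B_t)\,dt&\ge C^{-1}|\Gamma|^{\gamma}&&\text{if }\Gamma\subset[2,4]\times\{|y|\le\ell\}.
\end{align*}
\end{theorem}

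\end{document}
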